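# The Price of Marginal Tails: Minimax Honest Tests of Many Restrictions in Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, the smallest violation of $r$ linear restrictions that an honest test can detect in an $s$-sparse heteroskedastic regression when only the marginal tails of the covariates are controlled. With $\kappa>2$ marginal moments and $\gamma=1/2-1/\kappa$, the minimax value of $n\|R\beta-q\|_2^2$ is
$$\min\{s,\ \sqrt r+s(r/n)^{\gamma}+s^2/n^{2\gamma}\}.$$
Marginal sub-Weibull tails correspond to $\gamma=1/2$. The middle term separates marginal from joint tail conditions by a power of $n$, even for i.i.d. rows with sub-Gaussian entries. The rate is attained by a test with asymptotically exact size for every $r\le p$. The test needs no sparsity of the precision matrix and no bound on leverage.

## 1 Introduction

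Let $(X_i,\varepsilon_i)$, $i\in[n]$, be independent, and let
$$Y_i=X_i^\top\beta+\varepsilon_i,\qquad X_i\in\mathbb R^p,\qquad\|\beta\|_0\le s .$$
The observations need not be identically distributed, and $p$ may far exceed $n$. Given $R\in\mathbb R^{r\times p}$ of full row rank and $q\in\mathbb R^r$, the problem is to test
$$H_0:R\beta=q\qquad\text{vs.}\qquad H_1:R\beta\ne q .$$
A test is *honest* if its size is asymptotically at most $\alpha$, uniformly over the null.

Lim, Min, Tan and Wei (2026, henceforth LMTW) construct an honest test that covers both fixed and diverging $r$. Their tail condition concerns each covariate separately, rather than all linear combinations. This matters because bounded covariates, such as dummies or text scores, need not be jointly sub-Gaussian with a dimension-free constant.

Their theory also uses a sparse precision matrix, moments of node-wise residuals, and balanced leverage. It requires $rs^2=o(n)$ and $r^2=o(n)$, and it proves consistency when $n\|R\beta-q\|_2^2$ is of larger order than $r$. We ask what can be achieved from marginal tails and a lower eigenvalue bound alone, and whether giving up joint tails has a cost.

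### 1.1 Contribution to the Literature

Let $\kappa\in(2,\infty]$ be the number of marginal moments, with $\kappa=\infty$ standing for marginal sub-Weibull tails. Put
$$\gamma=\frac12-\frac1\kappa,\qquad \mathcal R_n=\min\Big\{s,\ \sqrt r+s\Big(\frac rn\Big)^{\gamma}+\frac{s^2}{n^{2\gamma}}\Big\}.\tag{1.1}$$
We prove that $\mathcal R_n$ is the minimax separation for $n\|R\beta-q\|_2^2$, up to powers of $\log(np)$. The upper bound holds for every $R$. For $r\le s$, the lower bound holds for zero restrictions, i.i.d. rows and homoskedastic Gaussian errors. For $r>s$, it holds for a least favorable $R$. There are three consequences, each up to logarithms.

1. Under marginal sub-Weibull tails, the classical chi-square rate $\sqrt r$ is attainable exactly when $s\lesssim\sqrt n$, for every $r\le n$. Adding restrictions does not reduce the admissible sparsity.
2. Marginal tails have a polynomial cost. At $r=s=n^{2/3}$, separation $n^{1/3}$ suffices for jointly sub-Gaussian rows. If only the entries are sub-Gaussian, every honest test needs $n^{1/2}$.
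3. With $\kappa\ge4$ moments and $r\le n$, the threshold becomes $s\asymp\sqrt n\,(r/n)^{1/\kappa}$. The dimension $p$ may still be exponential in a power of $n$.

The closest minimax results concern a single restriction and Gaussian rows (Cai and Guo, 2017; Javanmard and Montanari, 2018; Xie and Huang, 2026), or the global null (Ingster, Tsybakov and Verzelen, 2010). Guo et al. (2021) and Yang, Guo and Zhu (2022) test large groups under joint sub-Gaussianity. Kuchibhotla and Chakrabortty (2022) developed estimation theory under marginal sub-Weibull tails. Caner and Kock (2018) and Voltarelli and Oliveira (2026) give sufficient moment conditions for inference on one contrast or coefficient. To our knowledge, no earlier work gives a minimax rate for many restrictions under marginal tails.

**Table 1. Comparison with related results (logarithms omitted)**

| Paper | Rows | Range | Separation | Matching lower bound |
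|---|---|---|---|---|
| Cai and Guo | i.i.d. Gaussian | one coefficient | $1+s^2/n$ | yes |
| Guo et al. | i.i.d., jointly sub-Gaussian | any group, $s\lesssim\sqrt n$ | $\sqrt n$ | no |
| Yang et al. | i.i.d., jointly sub-Gaussian, restricted dependence between blocks | $r\to\infty$, $s\ll\sqrt n$ | $\sqrt r$ | no |
| LMTW | independent, marginally sub-Weibull, sparse precision | $rs^2+r^2\ll n$ | $r$ | no |
| This paper | independent, marginal moments or sub-Weibull | all $r$, $s\ll n^{2\gamma}$ | $\mathcal R_n$ | yes |

### 1.2 Notation

Write $\ell=\log(np)$ and $\Sigma=n^{-1}\sum_i\mathbb EX_iX_i^\top$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The $j$-th column of the design is $X_{\cdot j}$. The sub-Weibull norm is $\|Z\|_{\psi_\nu}=\inf\{c:\mathbb E\exp(|Z/c|^\nu)\le2\}$. Constants $C$ may change from line to line and depend only on the fixed constants in the assumptions. Limits are taken along an arbitrary sequence of admissible distributions, so they hold uniformly.

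### 1.3 Structure of the paper

Section 2 constructs the test. Section 3 states the empirical process bound behind it. Section 4 gives size, power and the lower bound, and Section 5 concludes. Proofs are in the appendices.

## 2 Test Statistic: Motivation and Construction

### 2.1 The General Idea

Suppose $R\hat\beta=q$. Put $h=\beta-\hat\beta$ and $e_i=Y_i-X_i^\top\hat\beta$. For any vectors $\phi_i\in\mathbb R^r$,
$$\sum_i\phi_ie_i=\sqrt n(R\beta-q)+\sum_i\phi_i\varepsilon_i+Dh,\qquad D=\sum_i\phi_iX_i^\top-\sqrt nR .$$
Bounding $Dh$ coordinate by coordinate costs a factor $r$ in $\|Dh\|^2$. We instead bound $\|Dh\|^2$ by a weighted prediction error $\sum_iw_i(X_i^\top h)^2$ and a term free of $r$. We then choose $\hat\beta$ to be accurate for these weights. The weights behave like leverage scores, which sum to about $r$, and this produces the middle term of (1.1).

Choosing scores by optimization follows Zhang and Zhang (2014) and Javanmard and Montanari (2014). Our first stage is a weighted Dantzig selector (Candès and Tao, 2007). Studentizing an inner product across folds is the device of Kim and Ramdas (2024).

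### 2.2 The Test Statistic

Let $T=n^{1/\kappa}$ if $\kappa<\infty$, and $T=\ell^{2/\nu}$ for sub-Weibull tails of order $\nu$. Define
$$\pi_j=T\vee\|X_{\cdot j}\|_\kappa,\qquad\|h\|_\pi=\sum_j\pi_j|h_j|,\qquad\varrho=\ell^2sT^2n^{\gamma-1}.$$
Note that $\varrho\le\ell^Cs/n^\gamma$. Assign each observation independently and uniformly to one of three folds $I_1,I_2,I_3$.

**Step 1 (scores).** Choose $\phi_i\in\mathbb R^r$ for $i\in I_2\cup I_3$, weights $w_i\ge0$ for $i\in I_1$, and $\mu\ge0$. With $D_k=\sum_{I_k}\phi_iX_i^\top-\sqrt nR$, require that for all $h\in\mathbb R^p$,
$$\|D_2h\|^2+\|D_3h\|^2+\sum_{I_2}\|\phi_i\|^2(X_i^\top h)^2\le\sum_{I_1}w_i(X_i^\top h)^2+\mu\|h\|_\pi^2.\tag{2.1}$$
Subject to (2.1), minimize
$$J=\sum_{k=2}^3\Big\|\sum_{I_k}\phi_i\phi_i^\top\Big\|_F+\ell\Delta,\qquad\Delta=4\ell\varrho\|w\|_{1/\gamma}+4\varrho^2\mu+\Big(\sum_{I_2}\|\phi_i\|^4\Big)^{1/2}.$$
This convex program does not involve $Y$. It is feasible and coercive, and its value is positive because $R\ne0$. Fix a measurable minimizer.

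**Step 2 (restricted fit).** Let $\mathcal B$ be the set of $b\in\mathbb R^p$ satisfying
$$\Big|\sum_{I_1}v_iX_{ij}(Y_i-X_i^\top b)\Big|\le\ell\pi_j\|v\|_{1/\gamma}\quad\text{for all }j\in[p]\text{ and }v\in\{\mathbf 1,w\}.$$
Let $\tilde\beta$ minimize $\|b\|_\pi$ over $\mathcal B$. Let $\hat\beta$ be the point of least Euclidean norm in
$$\{b\in\mathcal B:\ Rb=q,\ \|b-\tilde\beta\|_\pi\le\varrho\}.$$
If either set is empty, reject $H_0$.

**Step 3 (statistic).** Put $e_i=Y_i-X_i^\top\hat\beta$, $S=\sum_{I_3}\phi_ie_i$, $a_i=\phi_i^\top S$ and $\sigma_0=J\ell^{-1/4}$. With an independent $G\sim N(0,1)$, define
$$\widehat Q(q)=\frac{\sum_{I_2}a_ie_i+\sigma_0G}{\big(\sum_{I_2}a_i^2e_i^2+\sigma_0^2\big)^{1/2}}.$$

### 2.3 Critical Value

Reject when $\widehat Q(q)$ exceeds the standard normal quantile $z_{1-\alpha}$. The same critical value applies for every $r$. The term $\sigma_0G$ dominates the remaining bias, so no lower bound on the error variances is needed.

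## 3 Uniform Bounds for Quadratic Forms

The next result uses no joint tail condition and no upper eigenvalue bound on the covariates. In part (b), the dimension $r$ enters only through the weights $\|u_i\|^2$.

**Theorem 3.1.** *Let $(x_i,u_i)\in[-1,1]^p\times\mathbb R^r$, $i\in[n]$, be independent, with $r\le p$, $\|u_i\|\le c$ and $\sum_i\mathbb Eu_iu_i^\top\preceq cI_r$. Write $f_i=x_i^\top h$. There is $C=C(c)$ such that each of the following has expected supremum over $\|h\|_1\le1$ at most $C\ell^5$:*

*(a) $\sum_if_i^2-3\sum_i\mathbb Ef_i^2$ and $\sum_i\mathbb Ef_i^2-3\sum_if_i^2$;*

*(b) $\big\|\sum_i(f_iu_i-\mathbb Ef_iu_i)\big\|^2-C\ell^2\sum_i\big(\|u_i\|^2f_i^2+\mathbb E\|u_i\|^2f_i^2\big)$.*

Part (a) is a version of the restricted eigenvalue bounds of Rudelson and Vershynin (2008) and Rudelson and Zhou (2013). The proof combines Maurey's sampling argument, as in those papers, with the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

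## 4 Asymptotic Theory

**Assumption 1.** Fix $\kappa\in(2,\infty]$, $\nu\in(0,2]$ and $K<\infty$.

1. The pairs $(X_i,\varepsilon_i)$ are independent, and $\|\beta\|_0\le s$ with $s\ge1$.
2. $\mathbb E[\varepsilon_i\mid X_i]=0$ and $\mathbb E[|\varepsilon_i|^{4\vee(1/\gamma)}\mid X_i]\le K$.
3. If $\kappa<\infty$, then $\max_jn^{-1}\sum_i\mathbb E|X_{ij}|^\kappa\le K$. If $\kappa=\infty$, then $\max_{i,j}\|X_{ij}\|_{\psi_\nu}\le K$.
4. $\lambda_{\min}(\Sigma)\ge1/K$ and $R^\top R\preceq K\Sigma$.
5. $sT^2\ell^5=o(n)$.

**Remark 4.1.** For $\kappa\ge4$, four error moments suffice. The condition on $R$ fixes its scale, and follows from the eigenvalue bound when $RR^\top=I_r$.

Condition 5 is necessary up to logarithms. Let $\delta=1/(n\ell)$ and $s\ge\delta^{-2\gamma}$, and let $v$ be a unit vector with $s$ equal nonzero entries. Take $X_i=(I-vv^\top)N_i+\delta^{-1/2}B_iv$, with $N_i$ standard Gaussian and $B_i$ an independent Bernoulli$(\delta)$ variable. Then $\Sigma=I$ and condition 3 holds. Yet every $X_i^\top v$ vanishes with probability tending to one, so no multiple of $v$ can be distinguished from zero.

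### 4.1 Size and Power

**Proposition 4.1.** *Under Assumption 1, $J=O_{\mathbb P}(\sqrt r+\ell^5\varrho r^\gamma+\ell^8\varrho^2)$.*

**Theorem 4.1.** *Let Assumption 1 hold.*

*(a) Under $H_0$, the rejection probability converges to $\alpha$, uniformly.*

*(b) There is $C$ such that the rejection probability converges to one whenever $n\|R\beta-q\|^2/\overline{\mathcal R}_n\to\infty$, where*
$$\overline{\mathcal R}_n=\min\Big\{\ell^Cs,\ \sqrt r+\ell^C\Big(s\Big(\frac rn\Big)^\gamma+\frac{s^2}{n^{2\gamma}}\Big)\Big\}.$$

*(c) Suppose also that $\kappa=\infty$, $r\le s$ and $\|v^\top X_i\|_{\psi_2}^2\le Kv^\top\Sigma v$ for all $v$ and $i$. Then (b) holds for the same test with $\sqrt r+\ell^Cs^2/n$ in place of $\overline{\mathcal R}_n$.*

### 4.2 Minimax Lower Bound

**Theorem 4.2.** *Let $K\ge K_0(\kappa,\nu)$, $p\ge r+s^3$, $q=0$ and $sT^2\ell^5=o(n)$. There are matrices $R\in\mathbb R^{r\times p}$ of full row rank such that every test that is honest under Assumption 1 satisfies*
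$$\limsup_{n\to\infty}\ \inf\Big\{\mathbb P(\text{reject}):\ \text{Assumption 1 holds and }n\|R\beta\|^2\ge\ell^{-7}\mathcal R_n\Big\}\le\alpha .$$
*If $r\le s$, one can take $R=[I_r,0]$ and restrict both hypotheses to i.i.d. rows with homoskedastic Gaussian errors.*

**Remark 4.2.** The middle term of (1.1) requires a new construction. Each tested coefficient is identified in the population through a chain of about $\log n$ rare types of observation. In the sample, every chain has a missing link. We perturb the tested coefficients so that the two pieces of each broken chain keep their null distributions and only become dependent. The data do not reveal which pieces belong together, and this makes the dependence undetectable.

Comparing the last two terms in (1.1) with $\sqrt r$ gives the sparsity threshold.

**Corollary 4.1.** *Let $s^*=n^\gamma r^{1/(\kappa\vee4)}$. Under Assumption 1, if $s\le s^*/\ell^C$, the test is consistent whenever $n\|R\beta-q\|^2/\sqrt r\to\infty$. In the setting of Theorem 4.2, no honest test has this property if $s\ge\ell^8(s^*\vee\sqrt r)$.*

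### 4.3 Extension to a Program of Polynomial Size

Constraint (2.1) ranges over all $h$, and we know no efficient way to check it. Replace $\mu\|h\|_\pi^2$ by $h^\top Bh$, where $B$ is an additional symmetric matrix variable with $|B_{jj'}|\le\mu\pi_j\pi_{j'}$. The new constraint implies (2.1) and can be written as a linear matrix inequality. Every step of the test is then a convex program of polynomial size.

**Theorem 4.3.** *Under Assumption 1, the modified test satisfies Theorem 4.1(a). If $s\le n^\gamma/\ell^C$, it is consistent whenever $n\|R\beta-q\|^2/\sqrt r\to\infty$, for every $r\le p$.*

For marginal sub-Weibull tails and $r\le n$, this reaches the threshold of Corollary 4.1.

## 5 Conclusion

Marginal tail conditions suffice for honest tests of any number of restrictions. Their cost in power is given by (1.1). For light-tailed entries this cost is at most logarithmic when $r$ is fixed, and it can be polynomial when $r$ grows.

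The bounds match only up to logarithms, and the test takes the tail index and an upper bound on $s$ as inputs. The lower bound applies to Assumption 1, not to the smaller class studied by LMTW. For $r>s$, its middle term uses non-identically distributed rows and a specially chosen $R$. The sharp rate for i.i.d. rows in that range remains open, as does attaining all of (1.1) in polynomial time.

## References

Bai, Z. and T. Hsing (2005). The broken sample problem. *Probab. Theory Related Fields* 131.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* 45.

Candès, E. and T. Tao (2007). The Dantzig selector. *Ann. Statist.* 35.

Caner, M. and A. B. Kock (2018). Asymptotically honest confidence regions for high dimensional parameters by the desparsified conservative Lasso. *J. Econometrics* 203.

Guo, Z., C. Renaux, P. Bühlmann and T. T. Cai (2021). Group inference in high dimensions with applications to hierarchical testing. *Electron. J. Stat.* 15.

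Ingster, Y., A. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Javanmard, A. and A. Montanari (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Jiao, S., Y. Wu and J. Xu (2025). The broken sample problem revisited. arXiv:2503.14619.

Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kuchibhotla, A. K. and A. Chakrabortty (2022). Moving beyond sub-Gaussianity in high-dimensional statistics. *Inf. Inference* 11.

Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

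Lim, D., P. Min, J. H. W. Tan and J. Wei (2026). Honest inference for high-dimensional linear models. arXiv:2610.16503.

Rudelson, M. and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Rudelson, M. and S. Zhou (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* 59.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Voltarelli, L. and R. I. Oliveira (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

Xie, J. and D. Huang (2026). Linear functional testing with general loadings in sparse regression. arXiv:2605.21360.

Yang, W., X. Guo and L. Zhu (2022). Score function-based tests for ultrahigh-dimensional linear models. arXiv:2212.08446.

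Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

## Appendix A. Proof of Theorem 3.1

Let $U$ have rows $u_i^\top$, and let $\varsigma_i$ be independent random signs. We use two standard facts.

- *Talagrand's inequality.* A convex $L$-Lipschitz function of $(\varsigma_i)$ is sub-Gaussian about its mean with scale $CL$.
- *Matrix Chernoff* (Tropp, 2015, Theorem 5.1.1). If the $u_i$ are independent with $\|u_i\|\le c$, then $\mathbb E\|U\|^2\le2\|\sum_i\mathbb Eu_iu_i^\top\|+c^2\log r$. Under the hypotheses of the theorem, $\mathbb E\|U\|^2\le C\ell$.

**Lemma A.1.** *Fix $x_i\in[-1,1]^p$ and $u_i\in\mathbb R^r$. There is a random $\Gamma$ with $\mathbb E\Gamma^2\le C\ell^4$ such that, for all $\|h\|_1\le1$,*
$$\Big|\sum_i\varsigma_if_i^2\Big|\le\Gamma\|f\|,\qquad\Big\|\sum_i\varsigma_if_iu_i\Big\|\le C\ell\Big(\sum_i\|u_i\|^2f_i^2\Big)^{1/2}+\Gamma\|U\|.$$

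**Proof.** The vector $h$ is the mean of a random vector that is zero or a signed coordinate vector. Average $\lceil2\cdot4^k\log(4n)\rceil$ independent copies. By Hoeffding's inequality, some realization $h'$ of the average has $\max_i|x_i^\top h'-f_i|\le2^{-k}$.

Soft-threshold $(x_i^\top h')_i$ at level $2^{-k}$ and call the result $f^k$. Then $f_i^k$ lies between $0$ and $f_i$, and $|f_i-f_i^k|\le2^{1-k}$. Put $f^0=0$. The increments satisfy
$$|f_i^k-f_i^{k-1}|\le|f_i|\wedge2^{2-k}.$$
As $h$ varies, the pair $(f^{k-1},f^k)$ takes at most $\exp(C4^k\ell^2)$ values.

Fix one such pair. The sum $\sum_i\varsigma_i\{(f_i^k)^2-(f_i^{k-1})^2\}$ is sub-Gaussian, and its coefficient vector has norm at most $2^{3-k}\|f\|$. The norm $\|\sum_i\varsigma_i(f_i^k-f_i^{k-1})u_i\|$ has mean at most $(\sum_i\|u_i\|^2f_i^2)^{1/2}$. It is convex and $2^{2-k}\|U\|$-Lipschitz in the signs.

Let $\Gamma_k$ be the largest standardized deviation of these two variables over all pairs at level $k$. Then $\mathbb E\Gamma_k^2\le C4^k\ell^2$. Sum the increments over $k\le\bar k=\lceil\log_2n\rceil$. Since $\|f-f^{\bar k}\|\le2$, the two remainders are at most $4\|f\|$ and $2\|U\|$. The lemma follows with $\Gamma=C(1+\sum_{k\le\bar k}2^{-k}\Gamma_k)$. ∎

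To prove the theorem, use Jensen's inequality to replace each inner expectation by an independent copy. Then exchange each observation with its copy according to $\varsigma_i$.

For (a), the identity $a-3a'=2(a-a')-(a+a')$ bounds both expected suprema by
$$2\,\mathbb E\sup_h\Big\{2\sum_i\varsigma_if_i^2-\|f\|^2\Big\}\le2\,\mathbb E\Gamma^2.$$
For (b), with its constant $C$ large enough, the expected supremum is at most
$$2\,\mathbb E\sup_h\Big\{2\Big\|\sum_i\varsigma_if_iu_i\Big\|^2-C\ell^2\sum_i\|u_i\|^2f_i^2\Big\}\le8\,\mathbb E\big[\Gamma^2\|U\|^2\big]\le C\ell^5.\qquad∎$$

## Appendix B. Proofs of the Upper Bounds

### B.1 Properties of the design

Put $\bar X_{ij}=X_{ij}1\{|X_{ij}|\le T\}$, $f_i=X_i^\top h$ and $\bar f_i=\bar X_i^\top h$. Note that $T\|h\|_1\le\|h\|_\pi$. In both cases of Assumption 1.3,
$$\max_j\sum_i\mathbb EX_{ij}^21\{|X_{ij}|>T\}\le CT^2,\qquad\max_j\mathbb E\pi_j^2\le CT^2.\tag{B.1}$$

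The number of entries of a column that exceed $T$ is thus a sum of independent indicators with bounded mean. By a Chernoff bound, no column has more than $2\ell$ such entries, with probability tending to one. Each entry of column $j$ is at most $\pi_j$ in absolute value. The triangle inequality now gives, for all $h$,
$$\sum_i\mathbb E(f_i-\bar f_i)^2\le CT^2\|h\|_1^2,\qquad\sum_i(f_i-\bar f_i)^2\le2\ell\|h\|_\pi^2,\tag{B.2}$$
the second bound holding with probability tending to one.

Let $\omega_i\in[0,1]$ be a function of $X_i$, and put $\Omega(h)=\sum_i\mathbb E\omega_i\bar f_i^2$. Apply Theorem 3.1(a) to $x_i=\sqrt{\omega_i}\bar X_i/T$ and to $1\{i\in I_1\}x_i$. Homogeneity, Markov's inequality and (B.2) give
$$\Omega(h)+\sum_i\omega_i(\bar f_i^2+f_i^2)\le C\sum_{I_1}\omega_if_i^2+O_{\mathbb P}(\ell^5)\|h\|_\pi^2.\tag{B.3}$$
Here and below, the $O_{\mathbb P}$ factor does not depend on $h$. Taking $\omega_i=1$ and using (B.2) again,
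$$n\,h^\top\Sigma h\le C\sum_{I_1}f_i^2+O_{\mathbb P}(\ell^5)\|h\|_\pi^2.\tag{B.4}$$

### B.2 Proof of Proposition 4.1

It suffices to exhibit a feasible point. Let $\eta_i=R\Sigma^{-1}X_i/\sqrt n$. Then
$$\sum_i\mathbb E\eta_i\eta_i^\top\preceq KI_r,\qquad\sum_i\mathbb E\eta_if_i=\sqrt nRh .$$
Define
$$\iota_i=1\{\|\eta_i\|>1/\ell\},\qquad\phi_i=3(1-\iota_i)\eta_i,\qquad\omega_i=(1-\iota_i)\|\eta_i\|^2+\iota_i .$$
Thus $\omega_i\le1\wedge\ell^2\|\eta_i\|^2$ and $\sum_i\mathbb E\omega_i\le K\ell^2r$.

Fix $k\in\{2,3\}$ and let $u_i=1\{i\in I_k\}\phi_i$. Then
$$D_kh=\sum_iu_i(f_i-\bar f_i)+\Lambda_k(h)-\sum_i\mathbb E\eta_i(f_i-\bar f_i+\iota_i\bar f_i),\tag{B.5}$$
where $\Lambda_k(h)=\sum_i(u_i\bar f_i-\mathbb Eu_i\bar f_i)$. We bound the squared norms of the three terms.

- The first is at most $\|U\|^2\sum_i(f_i-\bar f_i)^2=O_{\mathbb P}(\ell^2)\|h\|_\pi^2$.
- By Theorem 3.1(b), the second is at most $C\ell^2\{\Omega(h)+\sum_i\omega_i\bar f_i^2\}+O_{\mathbb P}(\ell^5)\|h\|_\pi^2$.
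- Cauchy–Schwarz gives $\|\sum_i\mathbb E\eta_iz_i\|^2\le K\sum_i\mathbb Ez_i^2$ for scalar variables $z_i$. Hence the third is at most $C\{\sum_i\mathbb E(f_i-\bar f_i)^2+\Omega(h)\}$.

Also $\|\phi_i\|^2\le9\omega_i$. By (B.2) and (B.3), constraint (2.1) holds with $w_i=C\ell^2\omega_i$ and $\mu=O_{\mathbb P}(\ell^7)$.

For this choice, $\|w\|_{1/\gamma}\le C\ell^2(\sum_i\omega_i)^\gamma=O_{\mathbb P}(\ell^3r^\gamma)$ and $\mathbb E\sum_i\|\phi_i\|^4\le Cr/\ell^2$. Finally,
$$\mathbb E\|U^\top U\|_F^2\le\|\mathbb EU^\top U\|_F^2+\sum_i\mathbb E\|u_i\|^4\le Cr.$$
Substituting these bounds into $J$ proves the claim. ∎

### B.3 Proof of Theorem 4.1

*Step 1: the first stage.* Condition on the design and the folds, and fix $v\in\{\mathbf 1,w\}$. Use symmetrization, the sub-Gaussian maximal inequality, and Hölder's inequality with $\gamma+1/\kappa=1/2$. They give
$$\mathbb E\max_j\frac{|\sum_{I_1}v_iX_{ij}\varepsilon_i|}{\pi_j}\le C\sqrt\ell\,\mathbb E\|(v_i\varepsilon_i)_i\|_{1/\gamma}\le C\sqrt\ell\,\|v\|_{1/\gamma}.$$
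So $\beta\in\mathcal B$ with probability tending to one. On this event, for every $b\in\mathcal B$ and $h=\beta-b$,
$$\sum_{I_1}v_if_i^2\le2\ell\|v\|_{1/\gamma}\|h\|_\pi.\tag{B.6}$$
With $v=\mathbf 1$ and (B.4), this yields
$$n\,h^\top\Sigma h\le C\ell n^\gamma\|h\|_\pi+O_{\mathbb P}(\ell^5)\|h\|_\pi^2.\tag{B.7}$$

Take $b=\tilde\beta$, and let $\mathcal S$ be the support of $\beta$. Minimality gives $\|h\|_\pi\le2\|h_{\mathcal S}\|_\pi$. By (B.1),
$$\|h\|_\pi^2\le4\|h\|^2\sum_{j\in\mathcal S}\pi_j^2\le O_{\mathbb P}(sT^2)\,h^\top\Sigma h.$$
Insert (B.7) and absorb its last term using Assumption 1.5. We obtain
$$\|\beta-\tilde\beta\|_\pi=O_{\mathbb P}(\ell sT^2n^{\gamma-1})=o_{\mathbb P}(\varrho).$$

From now on, work on the event that $\beta\in\mathcal B$ and $\|\beta-\tilde\beta\|_\pi\le\varrho$. Under $H_0$, $\hat\beta$ then exists. Under either hypothesis, if $\hat\beta$ exists, then $h=\beta-\hat\beta$ has $\|h\|_\pi\le2\varrho$ and $Rh=R\beta-q$.

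In that case (B.7) gives $n\|R\beta-q\|^2=O_{\mathbb P}(\ell^Cs)$. Hence Step 2 of the test rejects with probability tending to one if $n\|R\beta-q\|^2/(\ell^Cs)\to\infty$. Moreover, (2.1) and (B.6) with $v=w$ give
$$\|D_2h\|^2+\|D_3h\|^2+\sum_{I_2}\|\phi_i\|^2f_i^2\le\Delta\le J/\ell.\tag{B.8}$$

*Step 2: moments.* Condition on the design, the folds and the errors in $I_1$, and suppose that $\hat\beta$ exists. Put
$$m=\sqrt n(R\beta-q),\qquad M=J+\|m\|^2,\qquad\xi=\sum_{I_3}\phi_i\varepsilon_i,\qquad H_k=\sum_{I_k}\phi_i\phi_i^\top .$$
Then $S=m+D_3h+\xi$ and
$$\sum_{I_2}a_ie_i=m^\top S+(D_2h)^\top S+\sum_{I_2}a_i\varepsilon_i.$$

Since $\|H_k\|_F\le J$, every fixed $v$ satisfies $\mathbb E(v^\top\xi)^4\le CJ^2\|v\|^4$, and so $\mathbb E(v^\top S)^4\le CM^2\|v\|^4$. By (B.8) and $\sum_{I_2}\|\phi_i\|^4\le J^2/\ell^2$,
$$\mathbb E\{(D_2h)^\top S\}^2+\mathbb E\sum_{I_2}a_i^2f_i^2\le\frac{CJM}{\ell},\qquad\mathbb E\sum_{I_2}a_i^4\le\frac{CJ^2M^2}{\ell^2}.\tag{B.9}$$
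In addition, $\mathbb E\sum_{I_2}a_i^2\le J\|m+D_3h\|^2+C\operatorname{tr}(H_2H_3)\le CJM$.

*Step 3: size.* Under $H_0$ we have $M=J$, so the two bounds in (B.9) are $o(\sigma_0^2)$ and $o(\sigma_0^4)$. Condition also on the errors in $I_3$, and let
$$V=\sigma_0^2+\sum_{I_2}a_i^2\,\mathbb E[\varepsilon_i^2\mid X_i].$$
Then $\sum_{I_2}a_i^4/V^2=o_{\mathbb P}(1)$. Lyapunov's theorem, with $\sigma_0G$ split into many small Gaussian terms, gives
$$V^{-1/2}\Big(\sum_{I_2}a_i\varepsilon_i+\sigma_0G\Big)\rightsquigarrow N(0,1).$$
Chebyshev's inequality gives $(\sum_{I_2}a_i^2\varepsilon_i^2+\sigma_0^2)/V\to1$ in probability. By (B.9) and the triangle inequality, replacing $\varepsilon_i$ by $e_i=\varepsilon_i+f_i$ changes the numerator and the denominator of $\widehat Q(q)$ by $o_{\mathbb P}(\sigma_0)$. This proves (a).

*Step 4: power.* By Step 2, the numerator of $\widehat Q(q)$ is $\|m\|^2+O_{\mathbb P}(\sqrt{JM})$ and its denominator is $O_{\mathbb P}(\sqrt{JM})$. The statistic therefore diverges when $\|m\|^2/J$ diverges in probability. Proposition 4.1 and $\varrho\le\ell^Cs/n^\gamma$ complete the proof of (b).

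Under the conditions of (c), each coordinate of $\sqrt n\eta_i$ is sub-Gaussian with bounded norm. With probability tending to one, $\max_i\|\eta_i\|^2\le Cr\ell/n\le\ell^{-2}$. The feasible point of Section B.2 then has $\|w\|_2\le C\ell^3r/\sqrt n$. The corresponding term of $J$ is at most $\ell^Csr/n\le\ell^Cs^2/n$. ∎

### B.4 Proof of Theorem 4.3

The modified constraint implies (2.1), so Section B.3 applies and only $J$ must be bounded. Call a quadratic form *admissible* if its matrix entries are at most $O_{\mathbb P}(\ell^2\sqrt r)\,\pi_j\pi_{j'}$ in absolute value, uniformly in $j,j'$. Take $\phi_i$ and $\omega_i$ from Section B.2. Three groups of forms are admissible.

First, the forms in (B.2) are positive semidefinite, so their entries are controlled by their diagonals. They are admissible, even after multiplication by $\|U\|^2$.

Second, Bernstein's inequality and $\sum_i\mathbb E\omega_i\le K\ell^2r$ show that $\sum_i\omega_i\bar f_i^2-\Omega(h)$ and $3\sum_{I_1}\omega_i\bar f_i^2-\Omega(h)$ are admissible.

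Third, $\|\Lambda_k(h)\|^2-\mathbb E\|\Lambda_k(h)\|^2$ is admissible. By polarization, it suffices to take the maximum over sums and differences $h$ of two coordinate vectors. Let $z_i$ be $u_i\bar f_i$ minus an independent copy. By Jensen's inequality and symmetry, the expected maximal absolute value is at most
$$\mathbb E\max_h\Big|\Big\|\sum_i\varsigma_iz_i\Big\|^2-\sum_i\|z_i\|^2\Big|+\mathbb E\max_h\Big|\sum_i(\|z_i\|^2-\mathbb E\|z_i\|^2)\Big|.$$
Given the $z_i$, the Hanson–Wright inequality bounds the $\psi_1$-norm of the first variable by $C\|\sum_iz_iz_i^\top\|_F$. This is at most $CT^2(\|U^\top U\|_F+\|U'^\top U'\|_F)$, where $U'$ is the copy of $U$. So the first term is at most $C\ell T^2\sqrt r$. Bernstein's inequality gives the same bound for the second.

Since $\mathbb E\|\Lambda_k(h)\|^2\le3\Omega(h)$, identity (B.5) bounds the left side of (2.1) by $C\sum_{I_1}\omega_if_i^2$ plus an admissible form. Hence $J=O_{\mathbb P}\big(\sqrt r\,(1+\ell^3\varrho+\ell^3\varrho^2)\big)$. This is $O_{\mathbb P}(\sqrt r)$ when $s\le n^\gamma/\ell^C$. ∎

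## Appendix C. Proof of Theorem 4.2

### C.1 Two lemmas

The first lemma is a second-moment calculation of the kind used in sparse detection (Ingster, Tsybakov and Verzelen, 2010).

**Lemma C.1.** *Let $Z=(Z_{jm})_{j,m\in[g]}$ consist of independent standard Gaussian vectors. Let $m_1,\dots,m_g$ be independent and uniform on $[g]$, and put $F=g^{-1/2}\sum_jZ_{jm_j}$. Let $O=BF+\xi$, where $B$ is a fixed matrix and $\xi$ is independent standard Gaussian noise. Then*
$$1+\chi^2(P_{O,F}\,\|\,P_O\otimes P_F)\le e^{\|B\|_F^2},\qquad1+\chi^2(P_{O,Z}\,\|\,P_O\otimes P_Z)\le\exp\big(e^{\|B\|_F^2/g}-1\big).$$

Thus, if $\|B\|_F^2=o(g)$, replacing $F$ by a copy independent of $Z$ changes the law of $(O,Z)$ by $o(1)$ in total variation.

**Proof.** Let $L(O,F)$ be the density of $P_{O,F}$ with respect to $P_O\otimes P_F$. Let $F,F^\dagger$ be standard Gaussian with cross-covariance $\rho I$, $\rho\in[0,1]$, and independent of $O$. Let $\sigma_a$ be the singular values of $B$. The squared canonical correlations of $P_{O,F}$ are $c_a^2=\sigma_a^2/(1+\sigma_a^2)$. Mehler's expansion in Hermite polynomials gives
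$$\mathbb EL(O,F)L(O,F^\dagger)=\prod_a(1-\rho c_a^2)^{-1}\le\prod_a(1+\rho\sigma_a^2)\le e^{\rho\|B\|_F^2}.$$
Taking $\rho=1$ proves the first bound.

For the second, the likelihood ratio is the average of $L(O,F)$ over $(m_j)$. Two independent selections have $g\rho\sim\mathrm{Bin}(g,1/g)$, whose moment generating function at $x$ is at most $\exp(e^x-1)$. ∎

**Lemma C.2** (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025, Theorem 1). *Let $(\mathsf L_i,\mathsf R_i)$, $i\in[N]$, be i.i.d. with $x=\chi^2(P_{\mathsf L,\mathsf R}\,\|\,P_{\mathsf L}\otimes P_{\mathsf R})<1$. Apply an unobserved uniform permutation to the $\mathsf R_i$. The resulting law $P$ satisfies*
$$1+\chi^2\big(P\,\|\,P_{\mathsf L}^{\otimes N}\otimes P_{\mathsf R}^{\otimes N}\big)\le(1-x)^{-1}.$$

The cited theorem identifies the left side as the coefficient of $z^N$ in $(1-z)^{-1}\prod_{a\ge1}(1-z\lambda_a^2)^{-1}$, where $\sum_a\lambda_a^2=x$. This coefficient is at most $\prod_a(1-\lambda_a^2)^{-1}\le(1-x)^{-1}$.

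### C.2 Reduction and the two simpler terms

Put
$$E_1=s\wedge\sqrt r,\qquad E_2=s\Big(\frac{r\wedge n}n\Big)^\gamma,\qquad E_3=\frac{s^2}{n^{2\gamma}}.$$
Then $\mathcal R_n\le3\max_aE_a$, so for each $n$ we treat the largest of the three. If $s=1$, this is $E_1$. We may therefore assume $s\ge2$ for the other two.

In each case we give two priors whose data mixtures are $o(1)$ apart in total variation. One concentrates on the null, and the other on sufficiently separated alternatives. This proves the theorem. Write $\theta$ for the coefficients of the tested covariates $V$, and $\zeta$ for those of the controls $W_c$. Any covariate not mentioned is an independent $N(0,1)$ variable with coefficient zero. Errors are $N(0,1)$ unless stated otherwise.

*The term $E_1$.* Let $X_i\sim N(0,I_p)$, $g=\lfloor E_1\rfloor$ and $b=(n\ell)^{-1/2}$. Form $g$ blocks of $g$ tested covariates. Under the alternative, one uniformly chosen covariate in each block has coefficient $b$, so $n\|\theta\|^2=g/\ell$. Apply Lemma C.1 with $B=b\sqrt gI_n$. The mixture is $o(1)$ away from the null with $\beta=0$ and error variance $1+gb^2$.

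*The term $E_3$.* Let $g=\lfloor s/2\rfloor$, $\delta=1/(n\ell)$ and $b=(n\ell)^{-1/2}$. Use one tested covariate and $g$ blocks of $g$ controls. With probability $\delta$, set $V=0$ and all $W_c=\delta^{-1/\kappa}$. Otherwise set $W_c=N_c+\delta^\gamma V$, with $V$ and the $N_c$ independent standard normal.

The marginal tail condition holds. With $v=\delta^\gamma\sum_c\zeta_c$,
$$\mathbb E(V\theta+W^\top\zeta)^2=(1-\delta)\{\|\zeta\|^2+(\theta+v)^2\}+v^2\ge(\|\zeta\|^2+\theta^2)/3.$$
Under the alternative, give coefficient $b$ to one random control per block, and set $\theta=-v$. Then $n\theta^2\ge E_3/(9\ell^2)$. With probability at least $1-1/\ell$, no rare row occurs, and then $Y=N^\top\zeta+\varepsilon$ in every row. Lemma C.1 applies as before, with the same design under the null.

### C.3 The term $E_2$ for $r\le s$

Suppose $E_2$ is the largest term. Then $E_2\ge1$. Also $E_2\ge E_3$ gives $s\le n^\gamma(r\wedge n)^\gamma$, and hence $E_2\le r\wedge n$.

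*Step 1: parameters.* Set
$$r_0=r\wedge\lfloor s/2\rfloor,\qquad d=\lceil2\log_2n\rceil,\qquad\delta=\frac{r_0d}{4n}\le\frac12,$$
and
$$g=\lceil E_2\rceil\wedge\lfloor s/2\rfloor,\quad k=\Big\lfloor\frac s{2g}\Big\rfloor,\quad t^2=\frac g{r_0\ell^4},\quad A=\frac{\delta^{-1/\kappa}}\ell,\quad b=\frac t{Ak\sqrt g}.\tag{C.1}$$
Then $r_0\asymp r$, $g\asymp E_2$, $gk\asymp s$ and $r_0+gk\le s$. Since $2\gamma+2/\kappa=1$,
$$t^2\le\frac C{\ell^4},\qquad nb^2=\frac{ng^2\delta^{2/\kappa}}{r_0\ell^2(gk)^2}\le\frac{Cd^{2/\kappa}}{\ell^2}\le\frac C\ell.\tag{C.2}$$

*Step 2: the design.* For $z\in\mathbb R^{r_0\times d}$, put $\nabla z(i,l)=z(i,l)-z(i,l+1)$, with $z(i,d+1)=0$. We call $(i,l)$ edge $l$ of path $i$.

Draw independent standard Gaussian *patterns* $Z_{jm}\in\mathbb R^{r_0\times d}$, $j,m\in[g]$. Attach to each pattern $k$ blocks of $gk$ controls, and write $Z_c$ for the pattern of control $c$. This uses $g^3k^2\le s^3$ controls.

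Let $\lambda=A/(2\sqrt{nd})$. Given the patterns, the rows are i.i.d. and of two types.

- With probability $1-\delta$, a row is *ordinary*. It has $V\sim N(0,I_{r_0})$ and $W_c=N_c+\lambda V^\top Z_c(\cdot,1)$, with independent standard normal $N_c$.
- With probability $\delta$, a row is *rare*. It picks a uniform edge $(i,l)$, and has $V=0$ and $W_c=A\nabla Z_c(i,l)$.

The edge label is not part of the data.

With probability tending to one, all pattern entries are at most $\ell$ in absolute value. Then $W_c$ has variance at most $2$ in ordinary rows, and $|W_c|\le2\delta^{-1/\kappa}$ in rare rows. So Assumption 1.3 holds.

For any $(\theta,\zeta)$, let $\Xi=\sum_c\zeta_cZ_c$ and $v=\lambda\Xi(\cdot,1)$. Telescoping along each path gives $\|\Xi(\cdot,1)\|^2\le d\|\nabla\Xi\|_F^2$. Therefore
$$\mathbb E(V^\top\theta+W^\top\zeta)^2=(1-\delta)\{\|\zeta\|^2+\|\theta+v\|^2\}+\frac{A^2}{4n}\|\nabla\Xi\|_F^2\ge\frac{\|\zeta\|^2+\|\theta+v\|^2}2+\|v\|^2.$$
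The right side is at least $(\|\zeta\|^2+\|\theta\|^2)/3$. So Assumption 1.4 holds with $R=[I_r,0]$.

*Step 3: the priors.* Choose $m_1,\dots,m_g$ uniformly from $[g]$. In each of the $gk$ blocks attached to the patterns $Z_{jm_j}$, give one uniformly chosen control the coefficient $b$. With $F=g^{-1/2}\sum_jZ_{jm_j}$, we have $\Xi=(t/A)F$.

Put $\tau=t/(2\sqrt{nd})$ and $\bar F_i=d^{-1}\sum_lF(i,l)$. The two priors differ only in $\theta$:
$$H_0:\ \theta=0,\qquad\qquad H_1:\ \theta_i=-2\tau\bar F_i .$$
Both are $s$-sparse. Under $H_1$, $n\|\theta\|^2$ is distributed as $g\chi^2_{r_0}/(r_0\ell^4d^2)$. This exceeds $3E_2/\ell^7$ with probability tending to one.

Let $F'=F$ under $H_0$, and $F'(i,l)=F(i,l)-2\bar F_i$ under $H_1$. The latter map is an orthogonal reflection. So $F'$ is standard Gaussian under both priors, and $\nabla F'(i,l)=\nabla F(i,l)$ for $l<d$. The responses are
$$Y=\tau V^\top F'(\cdot,1)+N^\top\zeta+\varepsilon\quad\text{(ordinary)},\qquad Y=t\nabla F(i,l)+\varepsilon\quad\text{(rare)}.$$

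We may let the sample size be Poisson with mean $2n$, since such a sample contains $n$ rows with probability tending to one. The numbers of rows on the edges are then independent Poisson$(1/2)$ variables.

*Step 4: removing the selected controls.* We apply Lemma C.1 twice under each prior.

First, condition on the patterns, $(m_j)$, the row types and labels, and the $V$'s. Across the ordinary rows, $N^\top\zeta$ is $b$ times a sum of Gaussian columns, one from each of $gk$ blocks of size $gk$. Here $\|B\|_F^2=O_{\mathbb P}(ngkb^2)=o_{\mathbb P}(gk)$ by (C.2). We may therefore replace $N^\top\zeta$ by independent $N(0,gkb^2)$ noise.

Second, condition on the row types and labels, the $V$'s and the $N$'s. The responses are now a linear function $BF$ plus independent Gaussian noise of variance at least one. Moreover,
$$\mathbb E\|B\|_F^2\le t^2r_0d+2n\tau^2r_0\le2gd/\ell^4=o(g).$$
We may therefore take $F$ to be independent of the patterns. Both replacements cost $o(1)$ in total variation.

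*Step 5: the broken paths.* An edge is observed with probability $1-e^{-1/2}<1/2$. With probability at least $1-r_02^{-d}\to1$, every path $i$ has a first unobserved edge $l_i$. Condition on $(l_i)$, which has the same law under both priors. Define:

- $\mathsf L_i$: the values $F'(i,1),\dots,F'(i,l_i)$, with the counts and responses on the edges $l<l_i$;
- $\mathsf R_i$: the counts and responses on the edges $l>l_i$.

These pairs are independent across $i$, and identically distributed among paths with the same $l_i$. By the properties of $F'$ in Step 3, each of $\mathsf L_i$ and $\mathsf R_i$ has the same law under both priors. Under $H_0$ they are independent, because they involve disjoint coordinates of $F$.

Under $H_1$ they are conditionally independent given $F(i,\cdot)$. Each response in $\mathsf R_i$ loads on $F(i,\cdot)$ with squared norm at most $2t^2$. The number of these responses is Poisson with mean at most $d/2$, independently of $F$. Data processing and the first bound of Lemma C.1 give
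$$\chi^2(P_{\mathsf L_i,\mathsf R_i}\,\|\,P_{\mathsf L_i}\otimes P_{\mathsf R_i})\le\exp\{d(e^{2t^2}-1)/2\}-1\le Cdt^2 .$$

It remains to see that the data do not reveal the pairing.

- Ordinary rows use only $F'(\cdot,1)$ and the pattern entries $Z_c(\cdot,1)$.
- Rows on the edges $l<l_i$ use only $Z_c(i,1),\dots,Z_c(i,l_i)$.
- Rows on the edges $l>l_i$ use only $Z_c(i,l_i+1),\dots,Z_c(i,d)$, and no other row uses these entries.

The last blocks of entries are independent of everything else, and i.i.d. among paths with the same $l_i$. The rows appear in uniformly random order. Consequently, one Markov kernel, common to both priors, generates the data from $(l_i,\mathsf L_i)_i$ and the *unordered* collections $\{\mathsf R_i:l_i=l\}$, $l\in[d]$.

Apply Lemma C.2 to each of these $d$ independent collections. The conditional $\chi^2$-divergence between the two laws is at most $(1-Cdt^2)^{-d}-1$. This tends to zero because $d^2t^2\le C/\ell^2$. The theorem follows for $r\le s$.

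### C.4 The term $E_2$ for $r>s$

With non-identically distributed rows, paths of length one suffice. Take $r_0=r\wedge\lfloor n/2\rfloor$, $d=1$ and $\delta=r_0/n$. Define the other parameters by (C.1), so that (C.2) still holds. Use the same patterns and the same prior on $\zeta$, with $\theta=0$.

In every row, let $V\sim N(0,I_r)$ independently of the controls. Set $W_c=AZ_c(i,1)$ in row $i\le r_0$, and $W_c=N_c$ in the other rows. Define $R$ by
$$R\beta=\theta+\big(A\,\Xi(\cdot,1)/\sqrt n,\ 0_{r-r_0}\big).$$
This matrix has full row rank. On the coordinates $(\theta,\zeta)$,
$$\beta^\top\Sigma\beta\ge\|\theta\|^2+\|\zeta\|^2/2+A^2\|\Xi(\cdot,1)\|^2/n .$$
So Assumption 1 holds whenever the pattern entries are bounded by $\ell$. Under the prior, $n\|R\beta\|^2=t^2\|F\|^2\ge3E_2/\ell^7$ with probability tending to one.

The two applications of Lemma C.1 in Step 4 apply without change. They show that the joint law of the patterns and the data is $o(1)$ away from its law under $\beta=0$, with Gaussian errors of variance $1+t^2$ in the first $r_0$ rows and $1+gkb^2$ in the others. Both variances are at most $2$ for large $n$.

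By Markov's inequality, some realization of the patterns is bounded by $\ell$ and has two further properties. Its conditional total variation distance is $o(1)$, and its conditional probability of insufficient separation is $o(1)$. Fixing this realization makes $R$ deterministic and completes the proof. ∎
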